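# Translation Invariance Forbids Criticality in Deep Generative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a hierarchical network of bounded width cannot produce a state that is both critical and translation invariant, however deep it is and however its rules vary from node to node. This covers recursive grammars on a fixed tree, their context-sensitive extensions, and their quantum counterpart, the multi-scale entanglement renormalization ansatz (MERA). Apart from finitely many coexisting phases, invariance forces correlations to decay exponentially in one dimension and to vanish beyond a finite distance in higher dimensions. On a chain, the translation-invariant MERA states are exactly the matrix product states, which settles a question of Evenbly and Vidal. The obstruction is stable: a network that imitates a homogeneous power law makes errors comparable to the signal at every large scale. For grammars we deduce that whenever the mutual information decays like a power law, the text almost surely determines the shape of its own parse tree.

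## I. Introduction

Power-law correlations appear in magnets at their critical point, and also in text, music and DNA. Lin and Tegmark [1] proposed a common description. They proved that hidden Markov models lose mutual information exponentially, whereas a grammar that repeatedly replaces each symbol by $q$ new ones can lose it like a power law. They concluded that depth is the missing ingredient, and compared their grammar to the critical Ising model, to cosmological inflation and to tensor networks. The same mechanism underlies Vidal's MERA [2], a standard description of quantum critical states.

There is a difference between the two sides of this comparison. A critical magnet looks the same from every site, while a hierarchical network is drawn on a grid of nested blocks. In the simplest grammars the correlations depend visibly on this grid, and a smooth power law emerges only after averaging over positions [1, 7]. Is that a defect of simple examples, which better rules could remove?

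For MERA this is an old question. Evenbly and Vidal [3] observed that optimized networks are nearly translation invariant, and recorded that it is unknown whether invariance can be imposed exactly. Silvi [4] showed that an invariance condition on a homogeneous tree state forces it to factorize. He noted that his argument fails for MERA, leaving hope for exact invariance together with criticality. Li and Mong [5] ruled out a MERA of bounded bond dimension for chiral phases. In the other direction, certain critical states can be approximated well when the network is allowed to grow [6].

We prove that the grid can never be removed. Our results require neither a tree, nor identical rules at different nodes, nor any information about a Hamiltonian. In the language of [1], the exponential decay theorem for hidden Markov models remains true at infinite depth, as long as the output is translation invariant.

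Section II proves exponential decay and its stable version. Section III classifies translation-invariant MERA states. Section IV turns to the position-averaged statistics measured in corpora, and shows that a power law there exposes the hidden tree. Section V discusses consequences and limitations. Complete proofs are in the appendices.

## II. Translation invariance implies exponential decay

### A. Deep networks

We treat classical and quantum systems together. Each site of $\mathbb Z^D$ carries a Hilbert space of dimension at most $\chi$, and a probability distribution over symbols is a diagonal state. For a state $\omega$, we write $\omega(A)$ for the expectation of a local observable, $\rho_X$ for the density matrix of a finite set $X$, and $\tau_x$ for translation by $x$. Distances are in the maximum norm. A state is *periodic* if it is invariant under $p\mathbb Z^D$ for some $p\ge1$.

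A *layer* with branching factor $q\ge2$ and range $w\ge1$ is a unital completely positive map $\Phi$, taking observables on a fine lattice to observables on a coarse one, such that:

1. If $A$ is supported in $X$, then $\Phi(A)$ is supported in $X'=\{y:\operatorname{dist}(qy,X)\le w\}$.
2. If the supports of $A$ and $B$ are more than $2w$ apart, then $\Phi(AB)=\Phi(A)\Phi(B)$.

A *deep network* generates $\omega$ if there are states $\omega_k$ and layers $\Phi_k$, all with the same bounds $\chi,q,w$, such that
$$\omega_0=\omega,\qquad \omega_k=\omega_{k+1}\circ\Phi_k\quad(k=0,1,2,\dots).$$

There are two main examples. In both, the fine lattice is tiled by blocks of $q^D$ sites, one block near $qy$ for each coarse site $y$.

- **Bayesian networks.** Given the coarse symbols, the blocks are filled independently, each according to a law that depends on the coarse symbols within a bounded distance of $y$. Here $\Phi$ is conditional expectation. The grammar of [1] is the case in which a block depends only on its parent.
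- **MERA.** Each coarse site is mapped isometrically into its block, and then a unitary circuit of bounded depth and range is applied. This includes the usual binary and ternary schemes, and tree tensor networks.

The rules may differ at every node and every level.

### B. A bottleneck at every scale

Everything follows from one consequence of the causal cones of [2].

**Lemma 1.** *Let $\omega$ be generated by a deep network, and put $r(K)=\chi^{2(4wK+2w+1)^D}$. Then:*

**(R)** *For all integers $K,g\ge1$ and every box of side at most $Kg$, the bilinear form $(A,B)\mapsto\omega(AB)$ has rank at most $r(K)$. Here $B$ ranges over observables in the box, and $A$ over local observables at distance at least $g$ from it.*

The bound does not depend on the scale $g$. Indeed, about $\log_q g$ levels up, the box has shrunk to a bounded number of sites, and all its correlations with the distant exterior pass through them.

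Now suppose that the state is translation invariant, and slide an observable through the box. Once we have more than $r(K)$ copies, their correlations with the exterior obey a linear relation. Translation invariance repeats this relation everywhere along a half-line, so it becomes a recurrence with constant coefficients. Its solutions are sums of exponentials, as in Kronecker's theorem on Hankel matrices of finite rank. Applying this idea to all observables at once gives the following.

**Theorem 1.** *A periodic state generated by a deep network is a mixture of finitely many periodic states. For each of them there are constants $C$ and $\theta<1$, and a function $n(\ell)=o(\ell)$, with the following property. Let $Y$ be a cube of side $\ell$, and let a finite set $X$ be separated from $Y$ by a coordinate slab of width $n(\ell)+d$, where $d\ge0$. Then*
$$(1-\epsilon)\,\rho_X\otimes\rho_Y\le\rho_{XY}\le(1+\epsilon)\,\rho_X\otimes\rho_Y,\tag{1}$$
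*where $\epsilon=C\theta^d$ if $D=1$, and $\epsilon=0$ if $D\ge2$.*

In each component, the mutual information between $X$ and $Y$ is therefore at most $\log(1+\epsilon)$. In the mixture, every two-point function approaches a periodic function exponentially fast. By continuity of the entropy, so does the mutual information between two sites.

**Corollary.** *No periodic state generated by a deep network has power-law decay of correlations or of mutual information.*

Exponential decay does occur in one dimension. A stationary hidden Markov model is a deep network: let each node store the hidden states at the two ends of its interval, and fill in the interval recursively. For $D\ge2$, even exponential tails are impossible. This explains why the familiar exact MERA in two dimensions, such as that of the toric code [8], have zero correlation length.

### C. Approximate invariance

One might hope that the dependence on position fades at long distances, as lattice effects do in a critical magnet. It does not. For single-site observables $A,B$ and sites $x<y$ on a coordinate line, let
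$$c(x,y)=\omega(A_xB_y)-\omega(A_x)\,\omega(B_y).$$

**Theorem 2.** *Fix $\chi,w,D$, and let $h$ be a sequence such that*
$$a\,d^{-\eta}\le\sup_{n\ge d}|h(n)|\le b\,d^{-\eta}\qquad(d\ge1)$$
*for some $a,b,\eta>0$. Then there are $\varepsilon>0$ and $L$ such that, for every deep network with these bounds and every $d\ge L$, each segment of length $Ld$ contains sites with $y-x\ge d$ and*
$$|c(x,y)-h(y-x)|\ge\varepsilon\,d^{-\eta}.$$
*For $h(n)=n^{-\eta}$ one can take $\varepsilon=e^{-O(r(2))}$, where the implied constant depends only on $\eta$.*

No periodicity is assumed here. The spin correlation along a row of the critical two-dimensional Ising model is asymptotic to a multiple of $n^{-1/4}$ [9], so the theorem applies to the benchmark used in [1]. A network of fixed width can match its exponent, but misses its correlations by a fixed fraction, in every region and at every large scale.

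## III. Translation-invariant MERA states are matrix product states

Besides power laws, MERA is valued for allowing the entropy of an interval to grow like $\log\ell$ [2]. Translation invariance removes this too, and leaves a class that we can identify exactly.

A *uniform matrix product state* [10] on a chain with site space $\mathcal H$ is specified by a finite-dimensional space $\mathcal K$, an isometry $M:\mathcal K\to\mathcal H\otimes\mathcal K$, and a density matrix $\sigma$ with $\operatorname{Tr}_{\mathcal H}M\sigma M^*=\sigma$. Its density matrix on $\ell$ sites is obtained by applying $M$ to $\sigma$ a total of $\ell$ times and tracing out $\mathcal K$.

**Theorem 3.** *For a periodic state $\omega$ of a quantum chain, the following are equivalent:*

- *(a) $\omega$ is generated by a MERA of bounded bond dimension.*
- *(b) The rank of $\rho_I$ is bounded over all intervals $I$.*
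- *(c) After grouping sites, $\omega$ is a uniform matrix product state.*

*In particular, such a state obeys the area law.*

The new implication is (a)$\Rightarrow$(b). Let $R(\ell)$ be the rank of the density matrix of $\ell$ consecutive sites. By Theorem 1, two such intervals separated by a gap $g=o(\ell)$ are so nearly independent that their ranks multiply exactly. A rank version of the Araki–Lieb inequality [11] then gives
$$R(\ell)^2\le R(g)\,R(2\ell+g).\tag{2}$$
A MERA allows $R$ to grow at most polynomially, and a maximum principle shows that every polynomially bounded solution of (2) is bounded.

Deducing an area law from decoupling across a buffer is the strategy of Brandão and Horodecki [12]. Here we have the operator inequality (1), which controls ranks as well as entropies, and this is what yields an exact matrix product form.

## IV. Power laws expose the parse tree

Mutual information in a corpus is measured with a sliding window. This restores stationarity by averaging over the position of the grid, and the average can decay like a power law [1]. We now show what this costs.

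Consider a one-dimensional Bayesian network whose rule is the same at all sites of a level, although it may change between levels. We call it a *stationary grammar* if it comes with stationary ergodic sequences $X^{(k)}$ and offsets $J_k$, as follows. For each $k$, the text $X^{(0)}$ is obtained by expanding $X^{(k)}$ through $k$ layers and shifting the result by $J_k$. The offset is uniform modulo $q^k$ and independent of the expanded sequence, and $J_{k+1}\equiv J_k\pmod{q^k}$.

The offsets locate all constituent boundaries, so they are the shape of the parse tree. The sliding-window statistics of the grammar in [1] have this form whenever its matrix of expected symbol counts is primitive. Ergodicity in that case is a theorem of Gohlke and Spindeler [13].

We call the tree *visible* if every $J_k$ is almost surely a function of the left half of the text, and also a function of the right half. The *Hankel rank* of the text is the rank of the matrix of word probabilities $P(vu)$, with rows $v$ and columns $u$. It is finite for every hidden Markov model.

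**Theorem 4.** *Consider a stationary grammar.*

*(i) Either the tree is visible, or every two-point function of local observables of the text eventually satisfies a linear recurrence with constant coefficients. In particular, the tree is visible whenever the mutual information between two symbols tends to zero more slowly than exponentially.*

*(ii) If each block depends only on its parent, then the following are equivalent: the tree is visible; the Hankel rank is infinite; the mutual information between the two halves of the text is infinite.*

The rules may be noisy and ambiguous, so that no finite piece of text determines any boundary with certainty.

For deterministic substitutions, the recoverability of boundaries is Mossé's theorem [14]. Part (ii) extends its almost-sure, constant-length version to random rules, since an ergodic text of zero entropy has finite mutual information between its halves only if it is periodic. For random substitutions, a stronger topological form of recognisability is commonly imposed as a hypothesis [15]. Here the almost-sure form follows from the decay of correlations alone.

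## V. Discussion

Our results sharpen three points in the analogy between grammars and critical systems.

1. *What does depth contribute?* At bounded width, depth produces power laws only by breaking translation symmetry. If the output has any finite period, depth leaves the decay exponential.
2. *Can a fixed network describe a homogeneous critical point?* It can approximate one, and increasing the width can improve the approximation [6]. At fixed width, however, Theorem 2 puts a floor under the relative error of a power-law correlation, and the floor persists at arbitrarily long distances.
3. *Can a fixed tree be detected without parsing?* A visible tree makes $e^{2\pi iJ_k/q^k}$ an eigenfunction of the shift on the text. Some local statistic must therefore have a Bragg peak at frequency $q^{-k}$, for each $k$. A source with power-law mutual information and no such peaks is not a stationary grammar of the kind above. This test needs no annotation, and complements the treebank tests of [16].

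The fixed grid is essential. When word lengths are random, as in Li's expansion–modification system, stationary power laws do occur [17, 18], and our theorems do not apply.

Three questions remain open. We have not bounded the rank in Theorem 3 in terms of $\chi,q,w$ alone. We have not decided whether Theorem 4(ii) extends to rules with context. Finally, Theorem 4 recovers boundaries from an infinite text; it does not recover the hidden symbols or say how much text is needed.

## Appendix A: The bottleneck and the decomposition into phases

**Proof of Lemma 1.** Let $\Lambda$ be the box and $X$ the support of $A$. Let $X_k$ and $\Lambda_k$ be obtained by applying the operation $X\mapsto X'$ a total of $k$ times. By induction, every $y\in X_k$ satisfies
$$\operatorname{dist}(q^ky,X)\le w(1+q+\dots+q^{k-1})<wq^k,$$
and likewise for $\Lambda_k$. Hence $\operatorname{dist}(X_k,\Lambda_k)>g/q^k-2w$.

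Let $m\ge0$ be the least integer with $4wq^m\ge g$. For $k<m$ the distance above exceeds $2w$, so $\Phi_k$ factorizes. With $\Psi=\Phi_{m-1}\circ\dots\circ\Phi_0$, we obtain
$$\omega(AB)=\omega_m\big(\Psi(A)\Psi(B)\big).$$
The set $\Lambda_m$ lies in a cube of side at most $Kg/q^m+2w+1\le4wK+2w+1$. Thus $\Psi(B)$ ranges over a space of dimension at most $r(K)$. ∎

Only the first $m$ layers were used. Note also that (R) survives the grouping of $p^D$ sites into one, with $r(K)$ replaced by $r(Kp)$.

Call a state *clustering* if $\omega(A\,\tau_xB)-\omega(A)\,\omega(\tau_xB)\to0$ as $|x|\to\infty$, for all local $A,B$. We use a standard fact about spin systems [19, Theorem 2.6.10]. In the GNS representation $(\pi,\Omega)$ of a state, the center of the generated von Neumann algebra is the intersection, over finite $\Lambda$, of the weak closures of the observables outside $\Lambda$. If this center is trivial, the state is clustering.

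**Lemma 2.** *A periodic state satisfying (R) is a mixture of at most $r(1)$ periodic clustering states satisfying (R).*

**Proof.** For a central projection $P$, put $\omega_P=\langle\Omega,P\pi(\cdot)\Omega\rangle$. Fix a box and a gap as in (R). Let $E$ be the space of functionals $B\mapsto\omega(AB)$ on the box, with $A$ in the exterior. It has dimension at most $r(K)$, and in particular it is closed.

For exterior $A$, the operator $P\pi(A)$ is a weak limit of exterior observables. Hence $B\mapsto\omega_P(AB)$ also lies in $E$, and $\omega_P$ satisfies (R).

Mutually orthogonal nonzero central projections give linearly independent functionals $\omega_P$. Any finite number of these remain independent on a large enough cube. Taking $K=1$ and $A=1$ shows that there are at most $r(1)$ of them.

The center is therefore finite-dimensional. Its minimal projections decompose $\omega$ into states with trivial center, which are clustering. The translations that preserve $\omega$ permute these projections, so each component is periodic. ∎

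## Appendix B: Proof of Theorem 1

By Lemma 2 and grouping, we may assume that $\omega$ is translation invariant, clustering and satisfies (R). Undoing the grouping changes only $C$, $\theta$ and $n(\ell)$, because (1) is preserved by partial traces. By symmetry, we may take $X$ in the half-space $x_1\le0$. Let $\mathcal L$ denote the local observables of this half-space.

### 1. One dimension

For $B$ supported on positive sites, define a functional on $\mathcal L$ by $\varphi_B(A)=\omega(AB)$. Let $\mathcal V$ be the space of all these functionals, and let $\mathcal V_I$ be the subspace obtained from $B$ supported in $I$. Define the shift by $(S\varphi)(A)=\varphi(\tau_{-1}A)$, so that $S\varphi_B=\varphi_{\tau_1B}$. Property (R) gives
$$\dim\mathcal V_{[g+1,Kg]}\le r(K).\tag{B1}$$

Let $W$ consist of all $\varphi\in\mathcal V$ such that $f(S)\varphi=0$ for some polynomial $f$ with $f(0)\ne0$. This is an $S$-invariant subspace. It is closed under the adjoint $\varphi^*(A)=\overline{\varphi(A^*)}$, and it contains $\varphi_1=\omega|_{\mathcal L}$.

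*Step 1: $W$ is finite-dimensional.* Any finite subset of $W$ generates a finite-dimensional invariant subspace $W'$ on which $S$ is invertible. Choose $\ell$ with $W'\subset\mathcal V_{[1,\ell]}$. Then
$$W'=S^\ell W'\subset\mathcal V_{[\ell+1,2\ell]}.$$
By (B1), $\dim W'\le r(2)$. Hence $\dim W\le r(2)$.

*Step 2: a sublinear shift moves everything into $W$.* Let $B$ be supported in $[1,\ell]$. Fix $K$, and put
$$g=\max\{\lceil\ell/K\rceil,\;r(K+2)\}.$$
The $g+1$ functionals $S^j\varphi_B$ with $g\le j\le2g$ lie in $\mathcal V_{[g+1,(K+2)g]}$, so they are linearly dependent. Factoring the lowest power of $S$ out of the relation shows that $S^{2g}\varphi_B\in W$.

Let $n(\ell)$ be the least $n$ with $S^n\mathcal V_{[1,\ell]}\subset W$. We have shown that $n(\ell)\le2g$. Since $K$ is arbitrary, $n(\ell)=o(\ell)$.

*Step 3: contraction on $W$.* Put $W_0=\{\varphi\in W:\varphi(1)=0\}$. By clustering, $S^n\varphi\to0$ pointwise for $\varphi\in W_0$. As $W_0$ is finite-dimensional, the norm of $S^d$ on $W_0$ is $O(\theta^d)$ for some $\theta<1$.

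Choose a basis $\psi_1,\dots,\psi_s$ of $W_0$ consisting of Hermitian functionals. Each equals $\varphi_B$ for some Hermitian $B$. Because $B$ commutes with $\mathcal L$, we have $|\varphi_B(A)|\le\|B\|\,\omega(A)$ for $A\ge0$. After rescaling the basis, we may therefore assume that
$$-\omega\le\psi_i\le\omega\quad\text{on }\mathcal L.\tag{B2}$$

*Step 4: the operator inequality.* Let $B\ge0$ be supported in $[1,\ell]$. Then $S^{n(\ell)}\varphi_B$ is a positive functional in $W$, of norm $\omega(B)$. Subtracting $\omega(B)\omega$ leaves an element of $W_0$ of norm at most $2\omega(B)$. By Step 3,
$$S^{n(\ell)+d}\varphi_B=\omega(B)\,\omega+\sum_{i=1}^s\beta_i(B)\,\psi_i,\qquad|\beta_i(B)|\le\delta\,\omega(B).\tag{B3}$$
Here $\delta=C'\theta^d$ with $C'$ independent of $\ell$. The $\beta_i$ are linear in $B$ and real on Hermitian $B$.

Take $Y=[1,\ell]+n(\ell)+d$. In terms of density matrices, (B2) and (B3) say that
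$$\rho_{XY}-\rho_X\otimes\rho_Y=\sum_{i=1}^s\xi_i\otimes\zeta_i,\qquad\pm\xi_i\le\rho_X,\qquad\pm\zeta_i\le\delta\rho_Y.$$
The sum of the positive operators $(\rho_X+\xi_i)\otimes(\delta\rho_Y\pm\zeta_i)$ and $(\rho_X-\xi_i)\otimes(\delta\rho_Y\mp\zeta_i)$ equals $2(\delta\,\rho_X\otimes\rho_Y\pm\xi_i\otimes\zeta_i)$. Summing over $i$ proves (1) with $\epsilon=s\delta$.

### 2. Higher dimensions

Let $B$ be supported in $[1,\ell]^D$, with $\omega(B)=0$. Fix $K$, and let $g\ge\max\{\ell/K,\,r(K+1)\}$. Write $B_j=\tau_{ge_1+je_2}B$.

The $g+1$ observables $B_0,\dots,B_g$ lie in a box of side at most $(K+1)g$, at distance greater than $g$ from the half-space. By (R), there are coefficients $\gamma_j$, not all zero, such that
$$\sum_{j=0}^g\gamma_j\,\omega(AB_j)=0\qquad\text{for all }A\in\mathcal L.$$

The half-space is invariant under translations along $e_2$. Hence $u(j)=\omega(AB_j)$ satisfies $\sum_j\gamma_j\,u(i+j)=0$ for every $i\in\mathbb Z$. By clustering, $u$ tends to zero in both directions.

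The solutions of this recurrence that tend to zero in both directions form a finite-dimensional shift-invariant space. If it were nonzero, it would contain a sequence $\lambda^j$ with $\lambda\ne0$, which is impossible. So $u=0$.

Thus $\rho_{XY}=\rho_X\otimes\rho_Y$ whenever the slab has width at least $\max\{\ell/K,\,r(K+1)\}$. Minimizing over $K$ gives a width $n(\ell)=o(\ell)$. ∎

## Appendix C: Proof of Theorem 2

Put $r=r(2)$. Suppose that the conclusion fails for some $\varepsilon$, some $L\ge\max\{r,3\}$ and some $d\ge L$. Label the offending segment as $[2d-Ld,\,2d]$, and put $t=\lfloor d/r\rfloor$, so that $d/(2r)\le t\le d/r$.

The $r+1$ sites $d+it$, for $0\le i\le r$, lie in $[d,2d]$. Apply (R) to the observables $B_{d+it}$ and $A_x-\omega(A_x)$. This gives coefficients with $\max_i|\gamma_i|=1$ and
$$\sum_i\gamma_i\,c(x,d+it)=0\qquad(x\le0).$$
Replacing $c$ by $h$ and setting $m=d-x$ yields
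$$\Big|\sum_{i=0}^r\gamma_i\,h(m+it)\Big|\le(r+1)\,\varepsilon\,d^{-\eta}\qquad\big(d\le m\le(L-1)d\big).\tag{C1}$$

If the theorem is false, then for all large $n$ we obtain (C1) with $\varepsilon=1/n$ and $L=n$, for some $d_n\ge n$, $t_n$ and $\gamma^{(n)}$. Pass to a subsequence along which $\gamma^{(n)}\to\gamma\ne0$.

Consider the solutions of $\sum_i\gamma_if(j+i)=0$, for $j\ge0$, that tend to zero. They form a finite-dimensional space on which the shift has spectral radius below one. So there are $C$ and $\theta<1$ such that all of them obey
$$|f(j)|\le C\theta^j\sup|f|.\tag{C2}$$

Choose an integer $\kappa$ with $b\kappa^{-\eta}<a$, and fix an integer $K\ge2$. The hypothesis on $h$ provides $m_n\in[Kd_n,\kappa Kd_n]$ with $|h(m_n)|\ge a(Kd_n)^{-\eta}$. Write
$$m_n=u_n+j_nt_n,\qquad d_n\le u_n<d_n+t_n.$$
Then $K-2\le j_n\le2r\kappa K$. The sequences $f_n(j)=d_n^\eta\,h(u_n+jt_n)$ satisfy $|f_n(j)|\le b\,(1+j/(2r))^{-\eta}$.

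Along a further subsequence, $j_n$ is constant and $f_n$ converges pointwise to some $f$. This limit is bounded by $b$ and tends to zero, and by (C1) it solves the recurrence. Then (C2) gives
$$aK^{-\eta}\le Cb\,\theta^{K-2},$$
which is false for large $K$. This proves the first assertion.

For $h(n)=n^{-\eta}$, put $Q(z)=\sum_i\gamma_iz^i$. Then
$$\sum_{i,j}\bar\gamma_j\gamma_i\,h\big(d+(i+j)t\big)=\frac1{\Gamma(\eta)}\int_0^\infty|Q(e^{-ts})|^2\,s^{\eta-1}e^{-ds}\,\mathrm ds.$$
By (C1), the left side is at most $(r+1)^2\varepsilon d^{-\eta}$.

On the right, keep only $1/t\le s\le2/t$, where $e^{-ds}\ge e^{-4r}$. Expanding in Legendre polynomials shows that the coefficients of a polynomial of degree at most $r$ are bounded by $e^{O(r)}$ times its $L^2$ norm on $[e^{-2},e^{-1}]$. The right side is therefore at least $e^{-O(r)}t^{-\eta}\ge e^{-O(r)}d^{-\eta}$. So failure requires $\varepsilon\ge e^{-O(r)}$. ∎

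## Appendix D: Proof of Theorem 3

Tracing out a system of dimension $N$ multiplies the rank of a density matrix by at most $N$. We use this repeatedly.

### 1. From MERA to bounded rank

We begin with the usual counting argument [2]. Let $I$ be an interval at some level. Let $I'$ be the interval of coarse sites whose blocks meet the light cone of $I$, so that $|I'|\le|I|/q+O(1)$. The density matrix of $I$ is obtained from that of $I'$ by applying an isometry and tracing out $O(1)$ sites. After $O(\log|I|)$ levels, the interval has bounded length. Hence
$$\operatorname{rank}\rho_I\le C|I|^\alpha\tag{D1}$$
for some constants $C,\alpha$.

Each component in Theorem 1 is dominated by a multiple of $\omega$, so it also satisfies (D1). Fix one component, group sites to make it translation invariant, and let $R(\ell)$ be its rank on $\ell$ consecutive sites.

Choose $d_0\ge1$ large enough that $\epsilon<1$ in (1), and put $g=g(\ell)=n(\ell)+d_0$. Let $X,G,Y$ be consecutive intervals of lengths $\ell,g,\ell$. By (1), $\rho_{XY}$ and $\rho_X\otimes\rho_Y$ have the same support, so $\operatorname{rank}\rho_{XY}=R(\ell)^2$.

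Purify $\rho_{XGY}$ with a reference system $Z$ of dimension $R(2\ell+g)$. Complementary parts of a pure state have equal rank. Therefore
$$R(\ell)^2=\operatorname{rank}\rho_{GZ}\le R(g)\,R(2\ell+g),$$
which is (2).

Choose $\ell_0$ so that $g(\ell)<\ell/4$ for all $\ell\ge\ell_0$. For such $\ell$,
$$\sqrt g+\sqrt{2\ell+g}<2\sqrt\ell.$$
For $\delta>0$, let $F(\ell)=\log R(\ell)-\delta\sqrt\ell$. Combining the last inequality with (2) gives
$$2F(\ell)<F(g)+F(2\ell+g)\qquad(\ell\ge\ell_0).$$

By (D1), $F$ tends to $-\infty$, so it attains a maximum. The displayed inequality shows that the maximum is attained below $\ell_0$. Thus
$$\log R(\ell)\le\delta\sqrt\ell+\max_{\ell'<\ell_0}\log R(\ell').$$
Letting $\delta\to0$ shows that $R$ is bounded.

The rank of a finite mixture is at most the sum of the ranks. An interval that is not aligned with the grouping is obtained from an aligned one by tracing out boundedly many sites. This proves (a)$\Rightarrow$(b).

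### 2. From bounded rank to matrix products

This step follows a standard line of argument (compare [10, 20]). Group sites so that $\omega$ is translation invariant, and let $R$ bound the ranks. Let $(\pi,\Omega)$ be the GNS representation of the restriction $\omega_+$ to $[1,\infty)$.

For $T$ in the commutant with $0\le T\le1$, the functional $\langle\Omega,T\pi(\cdot)\Omega\rangle$ is dominated by $\omega_+$. Its density matrix on $[1,\ell]$ thus lives on the support of $\rho_{[1,\ell]}$. The map from $T$ to this functional is injective, and finitely many independent functionals stay independent on a long interval. So the commutant has dimension at most $R^2$.

It follows that
$$\omega_+=\sum_j\operatorname{Tr}\big(\sigma_j\,\pi_j(\cdot)\big),$$
with finitely many inequivalent irreducible representations $\pi_j$, on spaces $\mathcal K_j$, and nonzero $\sigma_j\ge0$ of finite rank. Such an expression is unique up to relabeling and unitary equivalence.

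Splitting off the first site gives $\mathcal K_j=\mathcal H\otimes\mathcal K_j'$. The spaces $\mathcal K_j'$ carry inequivalent irreducible representations of the observables on $[2,\infty)$, and the operators $\operatorname{Tr}_{\mathcal H}\sigma_j$ represent the state there. By translation invariance and uniqueness, this is a copy of the original family.

Put $\tilde{\mathcal K}=\bigoplus_j\mathcal K_j$, $\tilde\pi=\bigoplus_j\pi_j$ and $\sigma=\bigoplus_j\sigma_j$. We obtain a unitary $U:\tilde{\mathcal K}\to\mathcal H\otimes\tilde{\mathcal K}$ with
$$U\,\tilde\pi(A\otimes\tau_1B)\,U^*=A\otimes\tilde\pi(B),\qquad\operatorname{Tr}_{\mathcal H}U\sigma U^*=\sigma,$$
for $A$ on site 1 and $B$ on $[1,\infty)$. The second identity shows that $U$ maps the finite-dimensional support $\mathcal K$ of $\sigma$ into $\mathcal H\otimes\mathcal K$. Iterating the first identity gives (c), with $M=U|_{\mathcal K}$.

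### 3. The converses

If (c) holds, aligned intervals have rank at most $(\dim\mathcal K)^2$, which gives (b).

If (b) holds, we use the coarse-graining of [21]. For $k\ge1$, let the site $y$ at level $k$ be the support of the density matrix of $[q^ky,\,q^k(y+1))$. This support is contained in the tensor product of the spaces assigned to its $q$ sub-blocks. The inclusions are the isometries of a tree network of bounded bond dimension, and $\omega$ induces the required state at each level. This gives (a). ∎

## Appendix E: Proof of Theorem 4

Let $\nu$ be the law of the text, and $\nu_k$ its law given $J_k=0$. A sample from $\nu_k$ is a function of the ergodic sequence $X^{(k)}$ and independent, identically distributed noise, and this function commutes with shifts of level $k$. Hence $\nu_k$ is invariant and ergodic under the shift by $q^k$.

Let $N_k$ be the least period of $\nu_k$. It divides $q^k$, and $\nu$ is the average of the $N_k$ distinct translates of $\nu_k$. Distinct ergodic measures are distinguished by word frequencies, counted here at positions divisible by $q^k$. By the ergodic theorem, either half of the text therefore determines $J_k\bmod N_k$ almost surely.

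**Claim.** *If $q^k/N_k$ is bounded, the tree is visible.*

A bounded set of divisors of powers of $q$ consists of divisors of a single power $q^m$. So $q^{k-m}$ divides $N_k$ for all $k\ge m$, and either half determines $J_{k-m}$. This proves the claim.

### 1. Part (i)

Suppose that the tree is not visible, so that $q^k/N_k$ is unbounded. Use the notation $\varphi_B$, $S$ and $\mathcal V_I$ of Appendix B for the stationary law $\nu$.

At the scale $g=q^k$, the proof of Lemma 1 uses at most $k$ layers. It therefore applies to each translate of $\nu_k$, and averaging gives
$$\dim\mathcal V_{[g+1,2g]}\le r(2)\,N_k.$$

Given $B$ supported in $[1,\ell]$, choose $k$ with $g\ge2\ell$ and $r(2)N_k\le g/2$. The functionals $S^j\varphi_B$ with $g\le j\le2g-\ell$ lie in this space, and there are more than $g/2$ of them. So a nonzero polynomial in $S$ annihilates $\varphi_B$. This is a linear recurrence for $\nu(A\,\tau_dB)$ as a function of $d$.

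Suppose in addition that the mutual information $I(d)$ tends to zero. By Pinsker's inequality, so do the covariances $P(a,b)-P(a)P(b)$ of two symbols at distance $d$. These satisfy linear recurrences, so they decay exponentially. The rational mutual information of [1] now gives
$$I\le I_R=\sum_{a,b}\frac{\big(P(a,b)-P(a)P(b)\big)^2}{P(a)P(b)},$$
so $I(d)$ decays at least exponentially. This proves (i).

### 2. Part (ii)

If the tree is visible, both halves determine $J_k$. Their mutual information is then at least $k\log q$ for every $k$, so it is infinite.

Next, suppose that the Hankel rank is a finite number $H$. For two adjacent finite words, Jensen's inequality gives $I\le\log(1+I_R)$. The quantity $1+I_R$ is the sum of the squared singular values of the matrix $P(a,b)/\sqrt{P(a)P(b)}$. This matrix has rank at most $H$, and its singular values are at most one by the Cauchy–Schwarz inequality. Thus $I\le\log H$ for words of all lengths. So infinite mutual information implies infinite Hankel rank.

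It remains to show that the Hankel rank is finite when the tree is not visible. By the claim, we can choose $k$ with $q^k\ge\chi N_k$. Group the text into super-letters of length $N_k$, so that $\nu_k$ is stationary. Let $U_m$ be the span of the functions
$$v\longmapsto\nu_k(\text{the past ends in }v,\ \text{the future begins with }u),$$
where $u$ ranges over words of $m$ super-letters and $v$ over all words of super-letters.

We have $\dim U_0=1$ and $U_m\subset U_{m+1}$. The first $q^k$ symbols of the future are independent of the past once their common ancestor is given. That ancestor has at most $\chi$ values, so $\dim U_\chi\le\chi$. Hence $U_m=U_{m+1}$ for some $m<\chi$.

We finish with the stabilization argument familiar from hidden Markov models [22]. By stationarity, $U_{m+1}$ is spanned by the functions $v\mapsto f(va)$, where $f\in U_m$ and $a$ is a super-letter. Each space thus determines the next by the same rule, and the sequence is constant from $m$ onward.

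So $\nu_k$ has Hankel rank at most $\chi$ at aligned cuts. Moving the cut by $j<N_k$ symbols multiplies the rank by at most $\chi^j$. Averaging over the $N_k$ translates shows that the text has Hankel rank at most $N_k\chi^{N_k}$. ∎
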